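\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\xhat}{\hat{x}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A pathwise proof of constraint satisfaction for\\ output feedback stochastic MPC with packet losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the model predictive control (MPC) law of Yan, Cannon and Goulart for linear systems with unbounded noise, lost measurements and a discounted expectation constraint. We give a short proof that initial feasibility implies recursive feasibility, closed loop constraint satisfaction and a cost bound. The proof uses one identity between trajectories and the law of total expectation. It needs no moment calculations, Lyapunov equation or stability assumption. It applies to the MPC problem as originally posed, in terms of conditional expectations, with the threshold equal to the constraint value of the shifted previous solution. The original closed-form expressions for these quantities are exact when the observer supplies the conditional mean and covariance of the state. Two scalar examples show that the guarantees can fail if the expressions are used when it does not.
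\end{abstract}

\section{Introduction}

Recursive feasibility of MPC is usually established by shifting the previous solution forward by one step \citep{mayne00}. Under unbounded disturbances the shifted solution may violate any fixed constraint. \citet{yan18} avoid this difficulty by resetting the constraint threshold at each step to the value that the shifted solution achieves. In \citet{yan20} the technique is extended to output feedback over a lossy channel. The main result there, Theorem~5, asserts recursive feasibility and closed loop satisfaction of a discounted expectation constraint. Its proof derives a recursive inequality for the threshold from an equality of distributions and a trace representation of the constraint. That representation rests on the moments of the predicted sequences, a sum over all loss patterns in the prediction horizon, and a stochastic Lyapunov equation. The journal version \citep{yan22} retains this construction.

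Related guarantees have been obtained by comparing successive policies. For deterministic problems, this is how constrained rollout inherits feasibility and a cost bound from its base heuristic \citep{bertsekas05}. \citet[Proposition~1]{wang21} treat a joint chance constraint on a finite horizon under state feedback. They join the control laws already applied to the current predicted policy and show, by integrating over the current state, that re-optimization preserves the probability of safety. \citet[Proposition~3]{bartos25} develop a receding horizon version for stagewise chance constraints, also with a measured state.

We use the comparison of Wang and Gros to simplify the proof of the theorem of \citet{yan20}. The controller, the shifted solution and the threshold rule are those of Yan et al. Our observation is that, when all predictions are driven by the noise acting on the plant, shifting a solution leaves its trajectory unchanged on every sample path. No distribution then has to be identified or propagated, and the estimation error and packet losses drop out of the argument. We work throughout with the conditional expectations that define the MPC problem. These cannot in general be replaced by the trace representation, which presumes that a fixed-gain observer gives the conditional mean and covariance.

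Sections~\ref{sec:problem} and~\ref{sec:controller} recall the problem and the controller, and Section~\ref{sec:properties} contains the whole proof. The examples in Section~\ref{sec:examples} concern only the trace representation. Section~\ref{sec:conclusion} concludes.

\textit{Notation}: We write $\|x\|_Q^2$ for $x^\top Qx$, and (Y$n$) for equation~($n$) of \citet{yan20}. Sums and expectations of nonnegative terms take values in $[0,\infty]$, so they can always be interchanged. Statements about random quantities hold almost surely.

\section{Problem description}\label{sec:problem}

\subsection{System model and feedback information}

The plant and the channel are described by
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad y_k=Cx_k+v_k,\qquad z_k=\gamma_ky_k .
\end{equation}
The controller receives $(z_k,\gamma_k)$, where $\gamma_k\in\{0,1\}$ and $\PP\{\gamma_k=1\}=\lambda$. The sequences $\{w_k\}$, $\{v_k\}$, $\{\gamma_k\}$ are i.i.d.\ and are independent of each other and of $x_0$. The noises $w_k,v_k$ have zero mean and covariances $\Sigma_w,\Sigma_v$, while $x_0$ has mean $\xhat_0$ and covariance $\Sigma_0$. The distributions are otherwise arbitrary.

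A quantity is \emph{known at time $k$} if it is a measurable function of $\{(u_j,z_j,\gamma_j)\}_{j<k}$. We denote by $\EE_k$ the expectation under the conditional distribution given these data, so quantities known at time $k$ are constants under $\EE_k$. In particular $\EE:=\EE_0$ is the unconditional expectation.

\subsection{Optimal control problem}

Fix $\beta\in(0,1)$, weights $Q\succeq0$, $R\succ0$, a matrix $H$ and a bound $\epsilon$. Let $x_{i|k},u_{i|k}$ be the predictions of $x_{k+i},u_{k+i}$ generated by a parameter $\theta$ as in Section~\ref{sec:controller}, and put
\[
J_k(\theta):=\sum_{i=0}^\infty\beta^i\,\EE_k\bigl\{\|x_{i|k}\|_Q^2+\|u_{i|k}\|_R^2\bigr\},
\qquad
g_k(\theta):=\sum_{i=0}^\infty\beta^i\,\EE_k\bigl\{\|Hx_{i|k}\|^2\bigr\}.
\]
The MPC problem (Y3) is
\begin{equation}\label{eq:opt}
\min_\theta\ J_k(\theta)\quad\text{s.t.}\quad g_k(\theta)\le\mu_k ,
\end{equation}
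with the threshold $\mu_k$ given by \eqref{eq:mu} below.

\section{Controller parameterization}\label{sec:controller}

Fix gains $K,M$ and a horizon $N\ge1$. The observer and its innovation are
\begin{equation}\label{eq:observer}
\xhat_{k+1}=A\xhat_k+Bu_k+AM\zeta_k,\qquad \zeta_k:=\gamma_k(y_k-C\xhat_k).
\end{equation}
A parameter $\theta$ consists of vectors $c_i$ and matrices $L_{i,j}$, $0\le j\le i$, that vanish for $i\ge N$.

The \emph{plan} $\T_k(\theta)$ is the trajectory of \eqref{eq:system} and \eqref{eq:observer}, from time $0$ onwards, obtained by applying the closed loop inputs $u_0,\ldots,u_{k-1}$ and then the feedback law
\begin{equation}\label{eq:policy}
u_{i|k}=K\xhat_{i|k}+c_i+\sum_{j=0}^iL_{i,j}\zeta_{j|k},\qquad i=0,1,\ldots
\end{equation}
Here the subscript $i|k$ denotes the value at time $k+i$ along the plan. All plans use the same $x_0$, $\{w_t\}$, $\{v_t\}$ and $\{\gamma_t\}$ as the plant. The noises and losses from time $k$ onwards are independent of the past, so using them in place of independent copies does not alter $J_k$ or $g_k$.

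\subsection{Controller implementation}\label{sec:implementation}

At each time $k$ the controller proceeds as follows.
\begin{enumerate}
\item[(i).] It selects a solution $\theta_k^\ast$ of \eqref{eq:opt}, known at time $k$, with entries $c^\ast_{i|k}$ and $L^\ast_{i,j|k}$.
\item[(ii).] On receiving $(z_k,\gamma_k)$, it applies $u_k=K\xhat_k+c^\ast_{0|k}+L^\ast_{0,0|k}\zeta_k$, which is the input of $\T_k(\theta_k^\ast)$ at time $k$, and updates \eqref{eq:observer}.
\end{enumerate}

\section{Closed loop properties}\label{sec:properties}

The shifted solution $\theta^\circ_{k+1}$ of (Y21) moves the innovation just observed into the constant terms:
\begin{equation}\label{eq:tail}
c^\circ_{i|k+1}:=c^\ast_{i+1|k}+L^\ast_{i+1,0|k}\zeta_k,
\qquad
L^\circ_{i,j|k+1}:=L^\ast_{i+1,j+1|k}.
\end{equation}
These entries are known at time $k+1$ and vanish for $i\ge N-1$, so they form an admissible parameter. The threshold is the constraint value of this parameter:
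\begin{equation}\label{eq:mu}
\mu_0:=\epsilon,\qquad \mu_k:=g_k(\theta_k^\circ)\quad(k>0).
\end{equation}
In (Y22) this rule is written using the trace representation of $g_k$; see Remark~\ref{rem:closed_form}.

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:opt} is feasible at $k=0$, and let $\mu_k$ be given by \eqref{eq:mu}. Then, under the controller of Section~\ref{sec:implementation}, problem \eqref{eq:opt} is feasible at every time and
\begin{equation}\label{eq:constraint}
\sum_{k=0}^\infty\beta^k\,\EE\{\|Hx_k\|^2\}\le\epsilon .
\end{equation}
\end{thm}

\begin{proof}
For $k>0$ the parameter $\theta_k^\circ$ is feasible by \eqref{eq:mu}. Moreover, on every sample path,
\begin{equation}\label{eq:same}
\T_k(\theta_k^\circ)=\T_{k-1}(\theta_{k-1}^\ast).
\end{equation}
Indeed, both plans apply $u_0,\ldots,u_{k-1}$, by step (ii). From time $k$ onwards both apply the same feedback law, because \eqref{eq:tail} only adds the term $j=0$ of \eqref{eq:policy} to the constant and renumbers the other terms.

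Let $G(\T)$ be the sum of $\beta^t\|Hx_t\|^2$ over all $t\ge0$ along a trajectory $\T$. For $\theta$ known at time $k$, the law of total expectation gives
\begin{equation}\label{eq:split}
\EE\{G(\T_k(\theta))\}=\sum_{t<k}\beta^t\,\EE\{\|Hx_t\|^2\}+\beta^k\,\EE\{g_k(\theta)\},
\end{equation}
where the states $x_t$, $t<k$, are those of the closed loop and do not depend on $\theta$. Since $g_k(\theta_k^\ast)\le g_k(\theta_k^\circ)$, it follows from \eqref{eq:split} and \eqref{eq:same} that $\EE\{G(\T_k(\theta_k^\ast))\}$ is nonincreasing in $k$. Hence
\[
\sum_{t<k}\beta^t\,\EE\{\|Hx_t\|^2\}\le\EE\{G(\T_k(\theta_k^\ast))\}\le\EE\{G(\T_0(\theta_0^\ast))\}=g_0(\theta_0^\ast)\le\epsilon
\]
for every $k$, which proves \eqref{eq:constraint}.
\end{proof}

The cost bound in Corollary~6 of \citet{yan20} follows in the same way.

\begin{cor}\label{cor:cost}
Under the hypotheses of Theorem~\ref{thm:main},
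\begin{equation}\label{eq:cost}
\sum_{k=0}^\infty\beta^k\,\EE\bigl\{\|x_k\|_Q^2+\|u_k\|_R^2\bigr\}\le J_0(\theta_0^\ast).
\end{equation}
\end{cor}

\begin{proof}
As $\theta_k^\circ$ is feasible, $J_k(\theta_k^\ast)\le J_k(\theta_k^\circ)$ for $k>0$. Repeat the second paragraph of the preceding proof with $\|x_t\|_Q^2+\|u_t\|_R^2$ in place of $\|Hx_t\|^2$, and with $J_k$ and $J_0(\theta_0^\ast)$ in place of $g_k$ and $\epsilon$.
\end{proof}

\begin{rem}
The proofs do not use stabilizability, detectability or any stability property of $K$ and $M$ \citep[Assumptions~1 and~3]{yan20}. Theorem~\ref{thm:main} does not use optimality either. It holds for any feasible choice of $\theta_k^\ast$ known at time $k$, whether or not the minimum in \eqref{eq:opt} is attained.
\end{rem}

\begin{rem}\label{rem:closed_form}
For given $\theta$ and given future losses, the predictions are affine in $x_k$ and the future noises. Thus $J_k$ and $g_k$ depend on the conditional distribution of $x_k$ only through its mean and covariance. The trace expressions in (Y17) and (Y19), which we call $\tilde J_k$ and $\tilde g_k$, are the values obtained by taking this mean to be $\xhat_k$ and this covariance to be $\Sigma_k$, where
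\[
\Sigma_{k+1}=\Psi_k\Sigma_k\Psi_k^\top+\gamma_kAM\Sigma_vM^\top A^\top+D\Sigma_wD^\top,
\qquad \Psi_k:=A(I-\gamma_kMC).
\]
Formula (Y22) reads $\mu_k=\tilde g_k(\theta_k^\circ)$. That $\xhat_k$ and $\Sigma_k$ are the conditional moments is asserted in (Y10) and (Y11), and the original proof uses the resulting identity $\tilde g_k=g_k$. Whenever the assertion holds, (Y22) coincides with \eqref{eq:mu}, and Theorem~\ref{thm:main} and Corollary~\ref{cor:cost} apply unchanged to the closed-form program (Y20). In general, however, a fixed-gain observer does not compute conditional moments, and the conclusions can then fail if $\tilde J_k,\tilde g_k$ are substituted for $J_k,g_k$. For Gaussian $x_0,w_k,v_k$, the correct moments are supplied by the time-varying Kalman filter of \citet{sinopoli04}.
\end{rem}

\section{Numerical examples}\label{sec:examples}

Two examples show why Theorem~\ref{thm:main} has to be stated with the conditional expectations themselves. Both are scalar, with
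\[
A=\tfrac12,\quad C=D=H=Q=R=1,\quad K=0,\quad N=1,\quad \beta=\tfrac45,\quad \lambda=\tfrac12,
\]
$w_k=0$, $v_k\sim\mathcal N(0,1)$ and $M\in\{0,1\}$. Since $A+BK=A=\frac12$ and $|\Psi_k|\le\frac12$, Assumptions~1--3 of \citet{yan20} hold. A parameter is a pair $\theta=(c,L)$, and $\theta_k^\circ=0$.

\textit{Example A (closed forms used throughout)}: Let $B=M=1$ and $x_0=\xhat_0=\Sigma_0=0$. The predictions satisfy $x_{1|k}=\frac12x_k+c+L\zeta_k$, and $u_{i|k}=0$, $x_{i+1|k}=\frac12x_{i|k}$ for $i\ge1$. Using $\sum_{i\ge1}\beta^i4^{1-i}=1$, we obtain
\begin{align*}
\tilde g_k(c,L)&=\xhat_k^2+(\tfrac12\xhat_k+c)^2+\tfrac54\Sigma_k+\tfrac12\Sigma_kL+\tfrac12(\Sigma_k+1)L^2,\\
\tilde J_k(c,L)&=\tilde g_k(c,L)+c^2+\tfrac12(\Sigma_k+1)L^2 .
\end{align*}
At $k=0$ these expressions are exact. For every $\epsilon\ge0$ the unique solution is $\theta_0^\ast=0$, with zero cost. Therefore $x_1=0$, whereas $\xhat_1=\frac12\gamma_0v_0$, contrary to (Y10).

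At $k=1$ the unique unconstrained minimizer $\theta$ of $\tilde J_1$ has $c=-\frac14\xhat_1$. It also solves the constrained problem, since
\[
\tilde g_1(\theta)\le\tilde J_1(\theta)\le\tilde J_1(0)=\tilde g_1(0)=\mu_1 .
\]
The event $\{\gamma_0=1,\ \gamma_1=0\}$ has probability $\frac14$ and is independent of $v_0$. On this event $x_2=u_1=-v_0/8$, so
\[
\beta^2\,\EE\{x_2^2\}\ge\tfrac{16}{25}\cdot\tfrac14\cdot\tfrac1{64}=\tfrac1{400}.
\]
Both \eqref{eq:constraint} and \eqref{eq:cost} therefore fail for $0\le\epsilon<1/400$. By contrast, the controller defined by \eqref{eq:opt} and \eqref{eq:mu} keeps $x_k=u_k=0$ for all $k$.

\textit{Example B (closed form used for the threshold only)}: Let $B=M=0$ and $x_0\sim\mathcal N(0,1)$, so that $x_k=2^{-k}x_0$, $\xhat_k=0$ and $\Sigma_k=4^{-k}$. For every $\theta$ we have $g_k(\theta)=\frac54\EE_k\{x_k^2\}$ and $\tilde g_k(\theta)=\frac54\Sigma_k$. Problem \eqref{eq:opt} is thus initially feasible for $\epsilon\ge\frac54$, and (Y22) gives $\mu_1=\frac5{16}$. If $\gamma_0=1$, then $x_0$ has conditional distribution $\mathcal N(\frac12y_0,\frac12)$, and
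\[
g_1(\theta)=\tfrac5{16}\bigl(\tfrac14y_0^2+\tfrac12\bigr).
\]
With this threshold, \eqref{eq:opt} is infeasible at $k=1$ on the event $\{\gamma_0=1,\ y_0^2>2\}$, which has positive probability.

\section{Conclusion}\label{sec:conclusion}

For the MPC law defined by \eqref{eq:opt} and \eqref{eq:mu}, shifting a solution does not change the planned trajectory, and re-optimizing does not increase its expected constraint sum or cost. Every initial segment of the closed loop trajectory belongs to some plan, so the bounds satisfied by the first plan hold in closed loop. Moment calculations are needed only to solve the online problem, and the guarantees carry over to such an implementation when it uses the conditional mean and covariance of the state.

\end{document}
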